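# Approximating Experiment-Constrained D-Optimal Designs by Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiment-constrained D-optimal design, the candidate experiments are the exponentially many settings of $d$ factors that satisfy given side constraints. Local search and column generation for this problem rely on a nonconvex pricing step. We determine, up to logarithmic factors, how well the first-order design problem can be approximated when one can only maximize *linear* functions over the experiments. For two-level factors and arbitrary side constraints, we obtain D-efficiency $\Omega(1/\sqrt d)$ in randomized polynomial time, improving on the known $\Omega(1/d)$. No algorithm making polynomially many oracle calls can guarantee more than $O(\sqrt{\log d/d})$. With $L$ levels, the threshold is $1/\min\{L\sqrt d,d\}$. The same algorithm achieves constant efficiency for two-level factors under totally unimodular equations and for the common bases of two matroids, although pricing in these cases is NP-hard to approximate within any constant. The guarantees follow from a geometric inequality: every lattice polytope $P$ carries a design whose covariance determinant is at least $\operatorname{vol}(P)/(2\pi e)^d$, and this design can be sampled by maximizing random linear functions.

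## 1. Introduction.

D-optimal design asks for a small collection of experiments that makes the confidence ellipsoid of a linear regression as small as possible. In factorial settings, the allowable experiments are usually described by constraints and are far too numerous to list. We study the formulation of Pillai, Ponte, Fampa, Lee, Singh and Xie [15].

There are $d\ge2$ factors, each with $L\ge2$ levels, and the allowable experiments form the set
$$\mathcal Y:=\{x\in\{0,1,\dots,L-1\}^d: Ax\le b\}.$$
In the full first-order model, an experiment $x$ has design point $\mathbf p(x):=(1,x_1,\dots,x_d)^\top$, and there are $p:=d+1$ parameters. Given a budget $k\ge p$, the *experiment-constrained D-optimal design problem* is
$$\phi:=\max\Big\{\ln\det S:\ S=\sum_{x\in X}\mathbf p(x)\mathbf p(x)^\top,\ X\text{ a multi-set of }k\text{ points of }\mathcal Y\Big\}.\tag{ECD-Opt}$$
We assume that the model is identifiable, which means that $P:=\operatorname{conv}(\mathcal Y)$ is full-dimensional. A solution $X$ with matrix $S$ has *efficiency*
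$$\operatorname{eff}(X):=(\det S/e^{\phi})^{1/p}.$$

Some assumption on the constraints is needed, since it is NP-hard even to find a point of $\mathcal Y$. We assume a *linear optimization oracle*, which returns a maximizer of $c^\top x$ over $\mathcal Y$ for any given $c$. In statistical terms, the experimenter is able to optimize a fitted model over the design region. Our algorithm has no other access to $\mathcal Y$.

The problem is well understood when $\mathcal Y$ is an explicit list. Rounding the continuous relaxation gives efficiency
$$\gamma:=\Big(\frac{k!}{(k-p)!\,k^p}\Big)^{1/p}\ \ge\ \max\Big\{\frac1e,\frac{k-p+1}{k}\Big\};$$
see Nikolov [14] and Singh and Xie [19]. Local search gives $(k-p+1)/k$ [12]. Work on determinant maximization under matroid constraints, such as [11], also starts from an explicit list. There the matroid restricts which vectors may be selected together, whereas our constraints describe a single experiment.

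Much less is known for implicit $\mathcal Y$. The methods of [15, 16] repeatedly solve the *pricing problem* $\max_{x\in\mathcal Y}\mathbf p(x)^\top G\,\mathbf p(x)$ with $G\succeq0$. Pillai et al. show that a $\frac1\rho$-approximation for pricing yields efficiency $\frac{k-p+1}{k}\cdot\frac{p}{p+k(\rho-1)}$, and they apply this to two-level factors without side constraints. From a linear optimization oracle alone, the barycentric spanners of Awerbuch and Kleinberg [1] give efficiency $\Omega(1/d)$; see also the volumetric spanners of [5]. To our knowledge, this was the best general guarantee even for $L=2$. The absence of a constant-factor method based on the oracle was recently noted by Wei [21].

### 1.1. Our results and contributions.

**Polar sampling.** Our algorithm never solves a pricing problem. It draws objective vectors uniformly from the polar of $P$, taken about the centroid, and uses their maximizers as experiments. Its guarantee is expressed through the volume of $P$.

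**Theorem 1.** *For every $\epsilon\in(0,1)$, Algorithm 1 uses time and oracle calls polynomial in $d$, $\log L$, $k$ and $1/\epsilon$. With probability at least $2/3$, it returns a solution of ECD-Opt satisfying*
$$\det S\ \ge\ \big((1-\epsilon)\gamma k\big)^p\ \frac{\max\{\operatorname{vol}(P),\operatorname{vol}(P)^2\}}{(2\pi e)^d}.\tag{1}$$

Repeating the algorithm and keeping the best output makes the failure probability exponentially small.

The distribution that we sample is classical. Its weights are the Wachspress coordinates of the centroid [20], in the form given by Ju, Schaefer, Warren and Desbrun [6]. Its covariance defines the ellipsoid of Lutwak, Yang and Zhang [10], and the term $\operatorname{vol}(P)^2$ in (1) comes from their volume inequality. The new term is $\operatorname{vol}(P)$, which depends on the experiments being integer points. For two-level factors, $\operatorname{vol}(P)$ lies between $1/d!$ and $1$, so the gain can be as large as $d!$.

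**Arbitrary side constraints.** Theorem 1 gives a guarantee for every design region.

**Corollary 1.** *A solution satisfying (1) has*
$$\operatorname{eff}(X)\ \ge\ \frac{(1-\epsilon)\gamma}{\pi e\,\min\{(L-1)\sqrt d,\ 2d\}}.$$

For two-level factors, this also applies to any identifiable model with $p$ monomials that includes the constant, since the other monomials form a vector in $\{0,1\}^{p-1}$. For an $\ell$-th order model, we obtain efficiency $\Omega(1/\sqrt p)$ from an oracle that maximizes the model polynomials. These have degree $\ell$, while pricing has degree $2\ell$.

**Constant factors for combinatorial constraints.** On many standard design regions, the volume determines the optimal value up to a constant factor per parameter.

**Theorem 2.** *A solution satisfying (1) has $\operatorname{eff}(X)\ge(1-\epsilon)\gamma/\beta$ in each of the following cases.*

*(i) $P$ is described by inequalities $a^\top x\le a_0$ with $a\in\mathbb Z^d$, each having slack at most $w$ at every point of $\mathcal Y$. Here $\beta=\pi e\,w$.*

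*(ii) $\mathcal Y$ consists of the indicator vectors of the sets $B\cap[d]$, where $B$ ranges over the common bases of two matroids on a ground set $E\supseteq[d]$. Here $\beta=216\pi e^4$.*

Case (i) holds with $w=1$, and hence $\beta<8.54$, for precedence constraints, bipartite matchings and stable sets of perfect graphs. It holds with $w=L-1$ for any totally unimodular system of equations, once the dependent factors are eliminated. This covers assignments, network flows and paths in acyclic networks. Case (ii) covers spanning trees, arborescences and the bases of any matroid. The oracle runs in polynomial time in all these examples, given independence oracles for the matroids [4, 18].

**Hardness results.** Corollary 1 is optimal up to logarithmic factors for every number of levels.

**Theorem 3.** *Consider a randomized algorithm that makes at most $q$ oracle calls, and let $t:=\ln(20d(q+k))$. There are an instance of ECD-Opt and an oracle for it on which, with probability at least $9/10$, the output is infeasible or satisfies*
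$$\operatorname{eff}(X)\ \le\ 330\Big(\frac td+\frac1{L-1}\sqrt{\frac td}\Big).\tag{2}$$

We also show that pricing is NP-hard to approximate within any constant on regions belonging to both cases of Theorem 2. Thus, unless P = NP, that theorem cannot be obtained by supplying a pricing algorithm to the guarantee of [15].

### 1.2. Organization.

Section 2 describes the polar sampling algorithm and its implementation. Section 3 proves Theorem 1, Corollary 1 and Theorem 2. Section 4 contains the hardness results, and Section 5 concludes.

## 2. Polar sampling algorithm for D-optimal design.

A *design* is a probability distribution $\xi$ on $\mathcal Y$. Let $M(\xi):=\mathbb E_{x\sim\xi}\,\mathbf p(x)\mathbf p(x)^\top$, and let $\Sigma(\xi)$ be the covariance matrix of $\xi$. Taking a Schur complement gives $\det M(\xi)=\det\Sigma(\xi)$. The continuous relaxation of ECD-Opt is
$$D^*:=\max_\xi\det\Sigma(\xi),$$
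and it gives the bound $e^\phi\le k^pD^*$.

For a convex body $K$, let $h_K(c):=\max_{z\in K}c^\top z$ and $K^\circ:=\{c:h_K(c)\le1\}$. For a point $\mu$ in the interior of $P$, define
$$Q_\mu:=(P-\mu)^\circ=\{c: c^\top(x-\mu)\le1\text{ for all }x\in\mathcal Y\}.$$
The *polar design* $\xi_\mu$ is the distribution of $\arg\max_{x\in\mathcal Y}c^\top x$ when $c$ is uniform in $Q_\mu$. The maximizer is almost surely unique, and $\xi_\mu$ does not depend on the choice of affine coordinates.

> **Algorithm 1. Polar sampling for ECD-Opt.**
>
> Set $\delta:=\epsilon/4$ and $N:=\lceil160p^4/\delta^4\rceil$.
>
> 1. Compute a barycentric spanner $x^0,\dots,x^d\in\mathcal Y$. Let $\xi^{\rm sp}$ be uniform on it.
> 2. Draw $N$ nearly uniform points of $P$. Let $\mu$ be their average.
> 3. Draw $N$ nearly uniform vectors from $Q_\mu$ and call the oracle on each. Let $\hat\xi$ be the empirical distribution of the answers.
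> 4. Round $(1-\delta)\hat\xi+\delta\xi^{\rm sp}$ to a multi-set of $k$ experiments.

### 2.1. Implementing the steps with the oracle.

**Barycentric spanner.** The algorithm of [1] finds, in polynomial time, points $x^0,\dots,x^d\in\mathcal Y$ such that every $\mathbf p(x)$, $x\in\mathcal Y$, is a linear combination of the $\mathbf p(x^i)$ with coefficients in $[-2,2]$. Consequently,
$$\mathbf p(x)^\top M(\xi^{\rm sp})^{-1}\mathbf p(x)\le4p^2\qquad\text{for all }x\in\mathcal Y.\tag{3}$$
Steps 2 and 3 use *spanner coordinates*, the affine coordinates in which $x^0=0$ and $x^i=e_i$. In these coordinates,
$$\operatorname{conv}\{0,e_1,\dots,e_d\}\subseteq P\subseteq[-2,2]^d.\tag{4}$$

**Sampling.** Suppose that a convex body has a membership oracle and lies between two known balls whose radii have polynomial ratio. Then it can be sampled within total variation distance $\eta$ of uniform in time polynomial in $d$ and $1/\eta$ [9]. We take $\eta=1/(20N)$. Membership in $P$ reduces to linear optimization [4], and membership in $Q_\mu$ takes one oracle call. The balls for $P$ come from (4), and those for $Q_\mu$ are given in the proof of Theorem 1.

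As usual, the analysis treats samples as real vectors. Polynomially many bits suffice, because truncation changes a maximizer only when $c$ is exponentially close to one of the at most $L^{2d}$ hyperplanes $c^\top(x-x')=0$.

**Rounding.** Step 4 uses the following known result, whose short proof we recall.

**Lemma 1** ([14, 19]). *Given an explicit design $\xi$, one can find in polynomial time $k$ experiments with $\det S\ge(\gamma k)^p\det M(\xi)$.*

*Proof.* Let $M=M(\xi)$, and let $v_1,v_2,\dots$ be independent design points drawn from $\xi$. The rank-one update formula gives $\mathbb E\det(S_0+v_1v_1^\top)=(1+\partial_s)\det(S_0+sM)|_{s=0}$ for every matrix $S_0$. Iterating,
$$\mathbb E\det\Big(S_0+\sum_{i=1}^rv_iv_i^\top\Big)=(1+\partial_s)^r\det(S_0+sM)\Big|_{s=0}.$$
For $S_0=0$ and $r=k$, this equals $\frac{k!}{(k-p)!}\det M$. The formula also evaluates all conditional expectations, so the experiments can be fixed one at a time without decreasing the expectation. $\square$

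## 3. Theoretical results for D-optimal design.

Let $\omega$ be the volume of the unit ball in $\mathbb R^d$, so that $d^d\omega^2\le(2\pi e)^d$. We use three facts from convex geometry. The first two can be found in [17].

**(I) Minkowski's relations.** Let $Q$ be a full-dimensional polytope with facets $F$ and outer unit normals $n_F$. Then $\sum_F\operatorname{area}(F)\,n_F=0$, and every convex body $K$ satisfies
$$\frac1d\sum_F\operatorname{area}(F)\,h_K(n_F)\ \ge\ \operatorname{vol}(Q)^{1-1/d}\operatorname{vol}(K)^{1/d}.$$

**(II) Centered bodies.** If $K$ has centroid $0$, then $-K\subseteq dK$, and the Blaschke–Santaló inequality $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\omega^2$ holds.

**(III) The Bourgain–Milman inequality,** with Kuperberg's constant [8, Corollary 1.8]. If $0$ is interior to $K$, then $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\ge4^{-d}\omega^2$.

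Integrality enters through the following bodies. For $G\succ0$, let
$$V(G):=\{z\in\mathbb R^d:\ a^\top z\le\tfrac12a^\top Ga\text{ for all }a\in\mathbb Z^d\}.$$
The set $G^{-1/2}V(G)$ is the Voronoi cell of the lattice $G^{1/2}\mathbb Z^d$. That cell tiles space, so its volume is $\det G^{1/2}$. Hence $V(G)$ is an origin-symmetric convex body with
$$\operatorname{vol}V(G)=\det G.\tag{5}$$

### 3.1. The volume guarantee.

**Theorem 1 (restated).** *Algorithm 1 runs in polynomial time, and its output satisfies (1) with probability at least $2/3$.*

*Proof.* We first bound the determinant of the exact polar design, and then account for the sampling errors.

**Lemma 2.** *For every $\mu$ in the interior of $P$,*
$$\det\Sigma(\xi_\mu)\ \ge\ \frac1{d^d}\max\Big\{\frac1{\operatorname{vol}(Q_\mu)},\ \frac{\omega^2}{\operatorname{vol}(Q_\mu)^2}\Big\}.$$

*Proof.* Write $Q=Q_\mu$ and $\Sigma=\Sigma(\xi_\mu)$. Each vertex $x$ of $P$ corresponds to a facet $F_x$ of $Q$. This facet has outer unit normal $(x-\mu)/\|x-\mu\|$, and its hyperplane is at distance $1/\|x-\mu\|$ from the origin. The vectors $c\in Q$ that are maximized at $x$ form the pyramid $\operatorname{conv}(\{0\}\cup F_x)$. Therefore
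$$\xi_\mu(x)=\frac{\operatorname{area}(F_x)}{d\,\|x-\mu\|\operatorname{vol}(Q)}.$$
Every vertex has positive weight, so $\Sigma\succ0$. By (I), the mean of $\xi_\mu$ is $\mu$, and every convex body $K$ satisfies
$$\mathbb E_{x\sim\xi_\mu}\,h_K(x-\mu)\ \ge\ \Big(\frac{\operatorname{vol}(K)}{\operatorname{vol}(Q)}\Big)^{1/d}.\tag{6}$$

Take $K=V(\Sigma^{-1})$, and let $x'$ be an independent copy of $x$. Since $h_K$ is convex and $x-x'$ is an integer vector,
$$\mathbb E\,h_K(x-\mu)\le\mathbb E\,h_K(x-x')\le\tfrac12\,\mathbb E\,(x-x')^\top\Sigma^{-1}(x-x')=d.$$
By (5), $\operatorname{vol}(K)=1/\det\Sigma$, so (6) gives the first bound.

Next take $K=\{z:z^\top\Sigma z\le d\}$. By Cauchy–Schwarz,
$$\mathbb E\,h_K(x-\mu)=\sqrt d\ \mathbb E\|\Sigma^{-1/2}(x-\mu)\|\le d.$$
Since $\operatorname{vol}(K)=\omega d^{d/2}/\sqrt{\det\Sigma}$, inequality (6) gives the second bound, which is that of [10]. $\diamond$

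We may couple the $2N$ samples with exactly uniform ones, at a cost of $2N\eta=1/10$ in failure probability.

*The center.* Let $g$ be the centroid of $P$, and work in spanner coordinates. By (II), $P-P\subseteq p\,(P-g)$. By (4), $P-P$ contains every $\pm e_i$, and hence the ball of radius $d^{-1/2}$. So $P-g$ contains the ball of radius $p^{-3/2}$ about the origin.

By (4) again, $\mathbb E\|\mu-g\|^2\le4d/N$. Markov's inequality shows that $\|\mu-g\|\le\delta p^{-3/2}$, except with probability at most $1/40$. In that case $\mu-g\in\delta(P-g)$, and convexity gives
$$(1-\delta)(P-g)\subseteq P-\mu.\tag{7}$$
Thus $P-\mu$ lies between the balls of radii $(1-\delta)p^{-3/2}$ and $4\sqrt d$. Their polars are the balls needed to sample $Q_\mu$.

Inclusion (7) also holds in the original coordinates, to which we now return. With (II), it gives $\operatorname{vol}(Q_\mu)\le(1-\delta)^{-d}\omega^2/\operatorname{vol}(P)$. By Lemma 2,
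$$\det M(\xi_\mu)\ \ge\ (1-\delta)^{2d}\,\frac{\max\{\operatorname{vol}(P),\operatorname{vol}(P)^2\}}{(2\pi e)^d}.\tag{8}$$

*The empirical design.* Condition on such a $\mu$. Let $\hat M$ be the moment matrix of the design in Step 4. Its expectation is $\bar M=(1-\delta)M(\xi_\mu)+\delta M(\xi^{\rm sp})$. By (3), $\|\bar M^{-1/2}\mathbf p(x)\|^2\le4p^2/\delta$ for all $x\in\mathcal Y$. The samples are independent, so
$$\mathbb E\,\big\|\bar M^{-1/2}(\hat M-\bar M)\bar M^{-1/2}\big\|_F^2\le\frac{16p^4}{\delta^2N}\le\frac{\delta^2}{10}.$$
Except with probability at most $1/10$, we therefore have $\hat M\succeq(1-\delta)\bar M\succeq(1-\delta)^2M(\xi_\mu)$.

Now (8), Lemma 1 and $(1-\delta)^4\ge1-\epsilon$ give (1). The total failure probability is below $1/3$, and the running time follows from Section 2.1. $\square$

Since $e^\phi\le k^pD^*$, approximation ratios now reduce to comparing $D^*$ with the volume. For any $\kappa\ge1/(2\pi e)$ and any solution satisfying (1),
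$$D^*\le\kappa^d\max\{\operatorname{vol}(P),\operatorname{vol}(P)^2\}\quad\Longrightarrow\quad\operatorname{eff}(X)\ge\frac{(1-\epsilon)\gamma}{2\pi e\,\kappa}.\tag{9}$$

**Corollary 1 (restated).** *A solution satisfying (1) has efficiency at least $(1-\epsilon)\gamma/(\pi e\min\{(L-1)\sqrt d,2d\})$.*

*Proof.* Let $y^1,\dots,y^p$ be independent draws from a design attaining $D^*$. The absolute determinant of their design points is $d!$ times the volume of a simplex inside $P$. By the Cauchy–Binet formula,
$$D^*=\frac1{p!}\,\mathbb E\big(\det[\mathbf p(y^1),\dots,\mathbf p(y^p)]\big)^2\le\frac{(d!\operatorname{vol}(P))^2}{p!}\le d^d\operatorname{vol}(P)^2.$$
So (9) applies with $\kappa=d$.

Each factor has variance at most $(L-1)^2/4$, so Hadamard's inequality gives $D^*\le((L-1)/2)^{2d}$. Multiplying the two bounds and taking square roots yields
$$D^*\le\big((L-1)\sqrt d/2\big)^d\operatorname{vol}(P).$$
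So (9) also applies with $\kappa=(L-1)\sqrt d/2$. $\square$

### 3.2. Constraints with bounded slack.

**Theorem 2(i) (restated).** *If $P$ is described by inequalities with integer normals and slack at most $w$ on $\mathcal Y$, then a solution satisfying (1) has efficiency at least $(1-\epsilon)\gamma/(\pi e\,w)$.*

*Proof.* Let a design attaining $D^*$ have mean $\mu$ and covariance $\Sigma$. Let $a^\top x\le a_0$ be one of the inequalities. Its slack $s=a_0-a^\top x$ lies in $[0,w]$, so
$$a^\top\Sigma a=\operatorname{Var}(s)\le\mathbb E\,s^2\le w\,\mathbb E\,s=w(a_0-a^\top\mu).$$
Since $a$ is integral, every $z\in\frac2wV(\Sigma)$ satisfies $a^\top z\le a^\top\Sigma a/w\le a_0-a^\top\mu$. Hence
$$\mu+\tfrac2wV(\Sigma)\subseteq P.$$
By (5), $D^*\le(w/2)^d\operatorname{vol}(P)$. Full-dimensionality forces $w\ge1$, so (9) applies with $\kappa=w/2$. $\square$

For $w=1$, this proof and Lemma 2 at the centroid give
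$$2^dD^*\le\operatorname{vol}(P)\le(2\pi e)^dD^*.$$

**Totally unimodular equations.** Suppose that the experiments are the points of $\{0,\dots,L-1\}^n$ satisfying $Ax=b$, with $A$ totally unimodular and $b$ integral. Their convex hull is $\{x:Ax=b,\ 0\le x\le L-1\}$ [18]. Append to the equations every bound that is tight on the whole polytope. This preserves total unimodularity, and the resulting system describes the affine hull.

Solving that system expresses the basic variables as integral affine functions of the $d$ nonbasic variables. We take the latter as the factors, which leaves the space of first-order response functions unchanged. Then $P$ is full-dimensional and is described by the bounds $0\le x_i\le L-1$ for $i\in[n]$. Thus $w=L-1$.

### 3.3. Common bases of two matroids.

Matroid rank inequalities can have slack of order $d$, so the preceding proof does not give a constant here. We instead place a separate Voronoi body in the tangent cone at each vertex.

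**Theorem 2(ii) (restated).** *If $\mathcal Y\subseteq\{0,1\}^d$ is a coordinate projection of the common bases of matroids $\mathcal M_1$ and $\mathcal M_2$, then a solution satisfying (1) has efficiency at least $(1-\epsilon)\gamma/(216\pi e^4)$.*

*Proof.* We begin with a determinant inequality. Its subsampling argument is adapted from the lower bound of Katz and Trevisan [7] for locally decodable codes.

**Lemma 3.** *Let $u_1,\dots,u_{2d}\in\mathbb R^d$, and let $\Pi$ be a random collection of pairwise disjoint ordered pairs of distinct elements of $[2d]$. Put*
$$v:=\sum_{(i,j)\in\Pi}(u_i-u_j),\qquad G:=\mathbb E\sum_{(i,j)\in\Pi}(u_i-u_j)(u_i-u_j)^\top.$$
*Then $\det\mathbb E\,vv^\top\le(3e)^{3d}\det G$.*

*Proof.* Almost surely $v$ lies in the range of $G$, so both sides vanish if $G$ is singular. Otherwise, a linear change of coordinates lets us assume that $G=I$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbb E\,vv^\top$.

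Fix $r\in[d]$ and set $\theta:=r/(3d)$. Independently of $\Pi$, form $R\subseteq[2d]$ by including each index independently with probability $\theta$. Define
$$v_R:=\theta^{-2}\sum_{(i,j)\in\Pi:\ i,j\in R}(u_i-u_j).$$
Given $\Pi$, its pairs survive independently with probability $\theta^2$, because they are disjoint. Hence
$$\mathbb E\|v-v_R\|^2=(\theta^{-2}-1)\operatorname{tr}G\le d/\theta^2.$$

For fixed $R$, the vector $v_R$ lies in a fixed subspace of dimension at most $|R|$. Therefore
$$\mathbb E_\Pi\|v-v_R\|^2\ \ge\sum_{i>|R|}\lambda_i\ \ge\ (r-|R|)\lambda_r.$$
Since $\mathbb E|R|=2r/3$, averaging over $R$ gives $\lambda_r\le(3d/r)^3$. Multiplying over $r$ and using $d!\ge(d/e)^d$ proves the lemma. $\diamond$

Let $\xi$ attain $D^*$, and let $\mu$ be its mean. Since $\Sigma(\xi)\succ0$, the point $\mu$ is interior to $P$. For $x\in\mathcal Y$, let $C_x:=x+\operatorname{cone}(P-x)$.

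**Lemma 4.** *For each $x\in\mathcal Y$, there is an origin-symmetric convex body $K_x$ with $\mu+K_x\subseteq C_x$ and $\operatorname{vol}(K_x)\ge2^d(3e)^{-3d}D^*$.*

*Proof.* For $y\in\mathbb R^d$, define $\bar y$ by $\bar y_i=y_i$ if $x_i=0$, and $\bar y_i=1-y_i$ if $x_i=1$. This isometry sends $x$ to $0$ and $C_x$ to a cone $C$. It suffices to find a symmetric body $K$ of the required volume with $\bar\mu+K\subseteq C$.

*Step 1: the exchange graph.* Fix a common basis $B$ that projects to $x$. Define a digraph $H$ on $E$ as follows. For $i\in B$ and $j\notin B$, include the arc $(i,j)$ if $B-i+j$ is a basis of $\mathcal M_1$, and the arc $(j,i)$ if it is a basis of $\mathcal M_2$. We use two classical theorems [18, Chapters 39 and 41].

- (Brualdi) For any bases $B,B'$ of a matroid, there is a bijection $\psi:B\setminus B'\to B'\setminus B$ such that each $B-i+\psi(i)$ is a basis.
- (Edmonds) The convex hull of the common bases is the intersection of the two base polytopes.

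Applying the first theorem to both matroids shows that, for every common basis $B'$, the set $B\triangle B'$ is partitioned by directed cycles of $H$.

Now let $f\ge0$ be a circulation in $H$, with flow $\tau_i$ through node $i$. We claim that $(\tau_i)_{i\in[d]}\in C$. Define $\zeta_i=-\tau_i$ for $i\in B$, and $\zeta_i=\tau_i$ otherwise. Flow conservation gives
$$\zeta=\sum_{i\in B,\,j\notin B}f_{ij}(e_j-e_i)=\sum_{i\in B,\,j\notin B}f_{ji}(e_j-e_i).$$
A sufficiently small step from $\mathbf 1_B$ in direction $\zeta$ therefore stays in both base polytopes. Edmonds' theorem and projection onto $[d]$ prove the claim.

*Step 2: reduction to a $d\times d$ matrix.* For each $y\in\mathcal Y$, fix a common basis $B'$ projecting to $y$ and a partition of $B\triangle B'$ into cycles. The support of $\bar y$ is $T_y:=(B\triangle B')\cap[d]$. For $i\in T_y$, let $\sigma_y(i)$ be the next element of $[d]$ on the cycle through $i$, possibly $i$ itself. Then $\sigma_y$ is a permutation of $T_y$. Define
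$$W_{ij}:=\Pr_{y\sim\xi}[\,i\in T_y\text{ and }\sigma_y(i)=j\,].$$
The row sums and the column sums of $W$ both form the vector $\bar\mu$.

If $W_{ij}>0$, then $H$ has a nonempty walk from $i$ to $j$ with no interior node in $[d]$. Suppose that $F\ge0$ is supported on such pairs, and that its row sums and column sums both form a vector $\tau$. Sending $F_{ij}$ along each corresponding walk gives a circulation with flow $\tau_i$ through each $i\in[d]$. By Step 1, $\tau\in C$.

*Step 3: a quadratic form with large determinant.* For $a\in\mathbb R^d$, consider the least-squares problem
$$\min\Big\{\sum_{i,j}W_{ij}(\alpha_i-\alpha'_j)^2:\ \alpha-\alpha'=a\Big\}.\tag{10}$$
It has a minimizer that depends linearly on $a$. Write this minimizer as $\alpha_i=u_i^\top a$ and $\alpha'_j=u_{d+j}^\top a$, so that $u_i-u_{d+i}=e_i$. The value of (10) is $a^\top Ga$, where
$$G:=\sum_{i,j}W_{ij}(u_i-u_{d+j})(u_i-u_{d+j})^\top.$$
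Because $\sigma_y$ permutes $T_y$,
$$\bar y=\sum_{i\in T_y}(u_i-u_{d+i})=\sum_{i\in T_y}(u_i-u_{d+\sigma_y(i)}).$$
The pairs $(i,d+\sigma_y(i))$ are disjoint, so Lemma 3 applies. Since $\mathbb E\,\bar y\bar y^\top$ dominates the covariance of $\bar y$,
$$\det G\ \ge\ (3e)^{-3d}\det\mathbb E\,\bar y\bar y^\top\ \ge\ (3e)^{-3d}D^*.$$
In particular $G\succ0$. By (5), $K:=2V(G)$ has the required volume.

*Step 4: containment.* Let $z\in K$ and $I,J\subseteq[d]$. Apply the definition of $V(G)$ to $a=\mathbf 1_I-\mathbf 1_J$, and use the feasible solution $\alpha=\mathbf 1_I$, $\alpha'=\mathbf 1_J$ of (10). This gives
$$\sum_{i\in I}z_i-\sum_{j\in J}z_j\ \le\ a^\top Ga\ \le\ \sum_{i,j}W_{ij}\,|\mathbf 1_I(i)-\mathbf 1_J(j)|.$$
These are exactly the cut conditions for an undirected bipartite network with capacities $W_{ij}$, supply $z_i$ at left node $i$, and demand $z_j$ at right node $j$. By the max-flow min-cut theorem, there is a matrix $F'$ with $|F'_{ij}|\le W_{ij}$ whose row sums and column sums both equal $z$. Applying Step 2 to $F=W+F'$ gives $\bar\mu+z\in C$. $\diamond$

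It remains to combine these bodies. Take $c\in Q_\mu$, and let $x\in\mathcal Y$ maximize $c^\top x$. Then $x$ is also a maximizer over $C_x$, so $h_{K_x}(c)\le c^\top(x-\mu)\le1$. Thus
$$Q_\mu\subseteq\bigcup_{x\in\mathcal Y}K_x^\circ.$$
Since $|\mathcal Y|\le2^d$, fact (II) and Lemma 4 give $\operatorname{vol}(Q_\mu)\le\omega^2(3e)^{3d}/D^*$. By (III),
$$D^*\le4^d(3e)^{3d}\operatorname{vol}(P).$$
The theorem follows from (9) with $\kappa=108e^3$. $\square$

## 4. Hardness results.

### 4.1. Hardness of the design problem in the oracle model.

We hide an orthogonal array behind a set of poor experiments, so that linear objectives almost never reveal it. Hiding random points from an oracle is a familiar technique for convex bodies [2]. Here the visible set must consist of grid points, which produces the second term in (2).

**Theorem 3 (restated).** *For every randomized algorithm making at most $q$ oracle calls, there are an instance and an oracle on which, with probability at least $9/10$, the output is infeasible or satisfies (2), where $t=\ln(20d(q+k))$.*

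*Proof.* Put $m:=L-1$ and $r:=4tm^2+m\sqrt{2td}+1$. The visible experiments are
$$\mathcal Y_0:=\{x\in\{0,\dots,m\}^d:\ \|x\|^2\le r\ \text{ or }\ \|m\mathbf 1-x\|^2\le r\}.$$
The polytope $P_0:=\operatorname{conv}(\mathcal Y_0)$ is full-dimensional, since it contains $0,e_1,\dots,e_d$.

**Lemma 5.** *If $y$ is uniform in $\{0,m\}^d$, then $\Pr[c^\top y>h_{P_0}(c)]\le e^{-t}$ for every $c\in\mathbb R^d$.*

*Proof.* Let $U:=\{u\in[-1,1]^d:\|u\|^2\le2t\}$. We first show that $\frac m2(\mathbf 1+U)\subseteq P_0$.

Write $u\in U$ as $u^+-u^-$, its positive and negative parts, and let $v$ be either $mu^+$ or $mu^-$. Then $v$ lies in the integral polytope
$$\{x:\lfloor v\rfloor\le x\le\lceil v\rceil,\ \mathbf 1^\top x\le\lceil\mathbf 1^\top v\rceil\}.$$
Each integer point $x$ of this polytope lies in the grid and satisfies $x_i(x_i-1)\le2v_i^2$. Indeed, the left side vanishes when $v_i\le1$, and it is at most $(v_i+1)v_i$ otherwise. Hence
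$$\|x\|^2\le2\|v\|^2+\|v\|_1+1\le r.$$
It follows that $mu^+$ and $m\mathbf 1-mu^-$ belong to $P_0$. Their midpoint is $\frac m2(\mathbf 1+u)$, as required.

Write $y=\frac m2(\mathbf 1+s)$ with $s$ uniform in $\{-1,1\}^d$. It now suffices to bound $\Pr[c^\top s>h_U(c)]$, which we do as in [13]. The support function of an intersection of two bodies with a common interior point is the infimal convolution of their support functions. So there is a decomposition $c=c'+c''$ with
$$h_U(c)=\|c'\|_1+\sqrt{2t}\,\|c''\|.$$
Always $c'^\top s\le\|c'\|_1$, and Hoeffding's inequality gives $\Pr[c''^\top s>\sqrt{2t}\,\|c''\|]\le e^{-t}$. $\diamond$

*The instance.* Let $n$ be the power of two with $d<n\le2d$. Take $d$ nonconstant columns of the Sylvester Hadamard matrix of order $n$, and multiply each by an independent random sign. Recode $-1,1$ as $0,m$, and call the rows $y^1,\dots,y^n$. Each $y^j$ is uniform in $\{0,m\}^d$, and the uniform design on the rows always has covariance $(m^2/4)I$.

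Let $\mathcal Y$ be the set of grid points in $\operatorname{conv}(\mathcal Y_0\cup\{y^1,\dots,y^n\})$. This set is described by linear side constraints. By Lemma 1, its optimal value satisfies
$$e^\phi\ge(k/e)^p(m^2/4)^d.\tag{11}$$
The oracle returns the lexicographically first maximizer in $\mathcal Y_0$ whenever $\mathcal Y_0$ contains a maximizer over $\mathcal Y$. Otherwise it returns any maximizer.

*The algorithm's output.* Fix the algorithm's random bits, and run it with the oracle that always returns the lexicographically first maximizer over $\mathcal Y_0$. Collect its at most $q$ queries. For each output point outside $P_0$, also collect a direction $c$ in which that point exceeds $h_{P_0}(c)$. These at most $q+k$ directions do not depend on the random signs.

By Lemma 5, except with probability $n(q+k)e^{-t}\le1/10$, no $y^j$ exceeds $h_{P_0}$ in any collected direction. In that event the algorithm behaves identically on $\mathcal Y$, and every output point outside $P_0$ is infeasible. By averaging, we can fix the signs so that this event has probability at least $9/10$ over the algorithm's random bits.

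*The value of a solution inside $P_0$.* The projection of any point of $P_0$ onto $\mathbf 1^\perp$ has squared length at most $r$. Hence the empirical covariance of a solution inside $P_0$ has trace at most $r$ on $\mathbf 1^\perp$. Its variance along $\mathbf 1/\sqrt d$ is at most $m^2d/4$. Fischer's inequality and the arithmetic-geometric mean inequality give
$$\det S\le k^p\,\frac{m^2d}4\Big(\frac r{d-1}\Big)^{d-1}.$$
Let $\nu:=4r/(m^2(d-1))$, and note that $\nu\ge1/d$. By (11),
$$\operatorname{eff}(X)^p\le e^pd\,\nu^{d-1}\le e^pd^3\nu^p.$$
Finally, $d^{3/p}\le3$ and $\nu\le40\big(t/d+\sqrt{t/d}/m\big)$. Since $120e<330$, this proves (2). $\square$

### 4.2. Hardness of the pricing problem.

The following standard reduction shows that, on the regions of Theorem 2, pricing is harder to approximate than the design problem.

A Label Cover instance consists of a bipartite graph in which every right vertex has degree $\Delta$, together with a map $\pi_{uv}$ from left labels to right labels for each edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every constant $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied; see [3].

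**Proposition 1.** *First-order pricing is NP-hard to approximate within any constant factor, even on regions satisfying both Theorem 2(i) with $w=1$ and Theorem 2(ii).*

*Proof.* Introduce a binary factor $x_{u,a}$ for each left vertex $u$ and label $a$, subject to $\sum_ax_{u,a}\le1$ for each $u$. The polytope is a product of simplices, so $w=1$. The region is also a projection of the bases of a partition matroid.

For a right vertex $v$ and a label $j$, define
$$n_{v,j}(x):=\sum_{\text{edges }uv}\ \sum_{a:\,\pi_{uv}(a)=j}x_{u,a}.$$
The objective $\sum_{v,j}n_{v,j}(x)^2$ is a positive semidefinite quadratic form. If there are $n$ right vertices, a satisfying labeling gives it the value $\Delta^2n$.

For any feasible $x$, we have $\sum_jn_{v,j}(x)\le\Delta$, so the objective is at most $\Delta\sum_v\max_jn_{v,j}(x)$. The last sum counts the edges satisfied by the partial labeling $x$ and its best right labeling. In an instance of the second kind, the objective is therefore at most $\eta\Delta^2n$. $\square$

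## 5. Conclusion

We determined, up to logarithmic factors, the efficiency that a linear optimization oracle can guarantee for first-order ECD-Opt under arbitrary side constraints. A single sampling algorithm attains it, and the same algorithm gives constant efficiency for constraints with bounded slack and for common bases of two matroids. On these regions, the optimal determinant of the relaxation agrees with the volume of the design polytope up to a constant factor per parameter.

Several questions remain. For two-level factors, Corollary 1 and Theorem 3 differ by a factor of order $\sqrt{\log d}$. We do not know whether a constant factor is possible for all totally unimodular *inequalities*, whose slacks may be large, or for perfect matchings in general graphs. Finally, our sample sizes are conservative, and we have not tested the algorithm numerically. Since local search only increases the determinant, starting the method of [15] from the output of Algorithm 1 preserves every guarantee proved here, and it would be useful to evaluate that combination.
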